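\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\bL}{\mathbf L}
\newcommand{\bR}{\mathbf R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}

\begin{document}
\title{Mrs.\ Gerber's Lemma with quantum side information for nearly polarized channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Mrs.\ Gerber's Lemma with quantum side information}
\institute{}
\maketitle

\begin{abstract}
Mrs.\ Gerber's Lemma, which underlies the extremality of the binary symmetric channel (BSC) in the more capable order, can fail under quantum side information. Hirche and Reeb conjectured that the optimal bound is attained by BSCs if the two conditional entropies sum to at most one bit, and by pure state channels otherwise. We prove this for arbitrary side information of any finite dimension, whenever one entropy is sufficiently close to zero and the other is bounded away from one bit, and in the dual situation. This includes all pairs of nearly perfect and all pairs of nearly useless channels. We do not compute the size of this region, and the conjecture remains open outside it. The main tool holds for all entropies: viewing the input bit as a Majorana mode, we bound the combined entropy by a scalar integral over random monotone curves.
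\end{abstract}

\section{Introduction}

Extremal channels turn a partial order into a bound that can be evaluated. Geng et al.~\cite{geng} showed that the BSC is the least capable among binary input symmetric output (BISO) channels of equal capacity, and Hirche~\cite{hirche25} determined how this extends to R\'enyi mutual information. Both results rest on convexity properties of the kind found by Wyner and Ziv~\cite{wz}. Among the further directions suggested in~\cite{hirche25} are the quantum setting and its open problems in information combining. We take up the main one of these problems.

Let $X_1B_1$ and $X_2B_2$ be independent classical-quantum states with binary $X_i$, and write $H_i=H(X_i|B_i)=h(p_i)$ with $p_i\le\frac12$. For classical $B_i$, Mrs.\ Gerber's Lemma~\cite{wz} states that
\begin{align}
H(X_1+X_2|B_1B_2)\ge h(p_1\ast p_2). \label{Eq:BSC}
\end{align}
Quantum side information can violate this. Hirche and Reeb~\cite[Conjecture VII.1]{hr} conjectured that~\eqref{Eq:BSC} remains true if $H_1+H_2\le\log2$, and that otherwise
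\begin{align}
H(X_1+X_2|B_1B_2)\ge H_1+H_2-\log2+h(q_1\ast q_2), \label{Eq:PSC}
\end{align}
where $h(q_i)=\log2-H_i$. BSCs attain the first bound and pure state channels the second. They proved a weaker bound for uniform inputs, and a R\'enyi analogue was later settled at order $2$~\cite{hgt}. The difficulty is that a quantum conditional entropy is not an average of unconditional ones. Moreover, optimizations over quantum side information need not be attained in finite dimension~\cite{as,wolff}. We know of no pair $(H_1,H_2)$ in the open square $(0,\log2)^2$ for which the conjecture had been shown for all states.

Here we show that for every $\eta>0$ there is an $\epsilon>0$ such that~\eqref{Eq:BSC} holds for all finite dimensional states with $H_1\le\epsilon$ and $H_2\le\log2-\eta$. By duality, \eqref{Eq:PSC} holds if $H_1\ge\log2-\epsilon$ and $H_2\ge\eta$. The conjecture is therefore true in a neighborhood of every boundary point of the square except the two corners $(0,\log2)$ and $(\log2,0)$. This identifies the channels that polarize most slowly when $H(W)$ is near $0$ or $\log 2$, and it gives a version of the lemma for arbitrary block length. We fall short of the full conjecture, and we do not compute $\epsilon$.

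The proof rotates two copies of a channel into each other and iterates towards a central limit. This doubling method goes back to Lieb~\cite{lieb} and to Geng and Nair~\cite{gn}, and we organize it as a martingale following Ar{\i}kan~\cite{arikan}. Bits cannot be rotated, but Majorana modes can. Their central limit theorem and convolution are studied in~\cite{hudson,lyubu}, and their joint measurement appears in fermionic linear optics~\cite{bravyi}. Our key observation is that, for two copies, a rotation by $\pi/4$ preserves the entropy of the sum.

\section{Preliminaries and technical tools}

\subsection{Notation}

Logarithms are natural, $h$ is the binary entropy and $p\ast q=p(1-q)+(1-p)q$. We write $f_\pm=\max(\pm f,0)$ for the positive and negative parts of a function. The trace $\tr$ is \emph{normalized}, $\tr1=1$, and $\langle Y,Z\rangle=\tr Y^*Z$. We set $\Phi(\rho)=\tr\rho\log\rho$.

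Adding a uniform bit to $X_i$ and including that bit in $B_i$ changes none of the entropies above. We may therefore assume uniform inputs and symmetric channels, which we describe as follows. Let $\cR$ be a $*$-algebra of matrices that is invariant under conjugation by a self-adjoint unitary $P$. Call $Z$ even if $PZP=Z$ and odd if $PZP=-Z$. A \emph{channel} $W=(A,D)$ consists of an even $A>0$ with $\tr A=1$ and an odd self-adjoint $D$ in $\cR$, with $A\pm D\ge0$. Its outputs are proportional to $A\pm D$, and it is \emph{faithful} if $A\pm D>0$. Its capacity is
\begin{align}
I(W)=\Phi(A+D)-\Phi(A)=\log2-H(W).
\end{align}
The channel from $X_1+X_2$ to $B_1B_2$ is $W_1\boxtimes W_2=(A_1\otimes A_2,D_1\otimes D_2)$.

We need two known facts. The first is the trace distance bound~\cite{bh}
\begin{align}
I(W)\le\log2\cdot\tr|D|. \label{Eq:trace}
\end{align}
The second is duality~\cite{renes}, in the form of~\cite[Equations (43), (46)]{hr}. Every $W$ has a dual channel $W^\perp$ with $H(W^\perp)=\log2-H(W)$ and
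\begin{align}
H(W_1\boxtimes W_2)=H(W_1)+H(W_2)-\log2+H(W_1^\perp\boxtimes W_2^\perp). \label{Eq:dual}
\end{align}
The dual of a BSC is a pure state channel. Finally, Chebyshev's inequality states that $\int fg\le\int f\int g$ for a probability measure and oppositely monotone $f,g$. It is reversed if $f,g$ are monotone in the same direction.

\subsection{Channels as Majorana modes}

The graded product of $\cR_1$ and $\cR_2$ is generated by the elements $Z\otimes1$, $Z\in\cR_1$, together with $1\otimes Z$ for even and $P_1\otimes Z$ for odd $Z\in\cR_2$. Odd elements of different factors anticommute, even elements commute with the other factor, and the trace factorizes. We write graded products by juxtaposition and reserve $\otimes$ for the ordinary tensor product. A \emph{Majorana mode} is an additional factor spanned by $1$ and an odd self-adjoint unitary $\gamma$.

For even $Z$ and odd $Z'$, the map $Z+Z'\mapsto Z+i\gamma Z'$ is a trace preserving $*$-isomorphism from $\cR$ onto the even part of the graded product of $\cR$ with the mode. Hence we can identify $W$ with the even state $\rho=A+i\gamma D$.

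Given a state and a list $S$ of products of modes, let $\Phi[S]$ be $\Phi$ of the conditional expectation of the state onto the algebra generated by $S$ and all output algebras. This conditional expectation deletes the products of modes that $S$ does not generate. Thus $I(W)=\Phi[\gamma]-\Phi[\emptyset]$. For the product $\rho_1\rho_2$ of two channels,
\begin{align}
I(W_1\boxtimes W_2)=\Phi[i\gamma_1\gamma_2]-\Phi[\emptyset]. \label{Eq:glue}
\end{align}
Indeed, the conditional expectation is $A_1A_2-(i\gamma_1\gamma_2)(iD_1D_2)$, and $i\gamma_1\gamma_2$ is a traceless self-adjoint unitary commuting with the outputs. The operators $A_1A_2\mp iD_1D_2$ have the same moments as $A_1\otimes A_2+D_1\otimes D_2$. To see this, note that words with an odd number of factors $D_1D_2$ are traceless, and sorting a word with $2j$ such factors gives the sign $i^{2j}(-1)^{j(2j-1)}=1$.

\begin{definition}[Doubling]
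Take two copies $\rho^0\rho^1$ of $W$, with modes $\gamma^0,\gamma^1$, and set $a=(\gamma^0+\gamma^1)/\sqrt2$ and $b=(\gamma^0-\gamma^1)/\sqrt2$. The channel $W^a$ has mode $a$ and output $\cR^0\cR^1$, with $b$ discarded. The channel $W^b$ has mode $b$, and its output is generated by $\cR^0\cR^1$ and $a$.
\end{definition}
Both channels are faithful if $W$ is. Explicitly,
\begin{align}
W^a=\bigl(A^0A^1,\ (D^0A^1+A^0D^1)/\sqrt2\bigr). \label{Eq:Wa}
\end{align}

\begin{lemma}\label{Lem:double}
For faithful channels, $I(W^a)+I(W^b)=2I(W)$ and
\begin{align}
2I(W_1\boxtimes W_2)\le I(W_1^a\boxtimes W_2^a)+I(W_1^b\boxtimes W_2^b).
\end{align}
\end{lemma}
\begin{proof}
We have $I(W^a)+I(W^b)=\Phi[a,b]-\Phi[\emptyset]$, which is $2I(W)$ since $\Phi$ is additive on products. Now take two copies of each $W_i$, and put $Q_a=ia_1a_2$, $Q_b=ib_1b_2$ and $Q^{jk}=i\gamma_1^j\gamma_2^k$. Then
\begin{align}
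&Q_a+Q_b=Q^{00}+Q^{11},\qquad Q_a-Q_b=Q^{01}+Q^{10},\\
&Q_aQ_b=Q^{00}Q^{11}=-Q^{01}Q^{10}.
\end{align}
The four joint spectral projections of $Q_a$ and $Q_b$ are therefore
\begin{align}
\tfrac14(1\pm Q^{00})(1\pm Q^{11})\quad\text{and}\quad\tfrac14(1\pm Q^{01})(1\pm Q^{10}),
\end{align}
with equal signs within each product. Every one of them pairs the two copies of $W_1$ with the two copies of $W_2$. The outputs are then left in a product of two copies of $A_1A_2\mp iD_1D_2$, and so
\begin{align}
2I(W_1\boxtimes W_2)=\bigl(\Phi[Q_a]-\Phi[\emptyset]\bigr)+\bigl(\Phi[Q_a,Q_b]-\Phi[Q_a]\bigr).
\end{align}
By~\eqref{Eq:glue}, the first bracket is $I(W_1^a\boxtimes W_2^a)$. Similarly,
\begin{align}
I(W_1^b\boxtimes W_2^b)=\Phi[a_1,a_2,Q_b]-\Phi[a_1,a_2].
\end{align}
This difference is the relative entropy between the two states involved. The conditional expectation belonging to $[Q_a,Q_b]$ maps them to the two states in the second bracket, and data processing gives the claim. \qed
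\end{proof}

\subsection{Profiles}

For $\tau\in(-1,1)$ put $\lambda=\frac{1+\tau}2$ and $\bar\lambda=\frac{1-\tau}2$, and define the self-adjoint maps
\begin{align}
\cA_\tau Z=\lambda AZ+\bar\lambda ZA,\qquad \cD_\tau Z=\lambda DZ-\bar\lambda ZD.
\end{align}
They satisfy $-\cA_\tau\le\cD_\tau\le\cA_\tau$. The following curve collects a family of quantum Fisher informations~\cite{petz}.

\begin{definition}[Profile and residual]
Let $Y_\tau=\cA_\tau^{-1}D$. The profile of $W$ is
\begin{align}
x_W(\tau)=\langle D,Y_\tau\rangle=\max_{Z\in\cR}\ 2\re\langle D,Z\rangle-\langle Z,\cA_\tau Z\rangle. \label{Eq:var}
\end{align}
The residual is $r_\tau=\cD_\tau Y_\tau-\tau x_W(\tau)A$, and $\varrho(W)^2=\sup_\tau\langle r_\tau,\cA_\tau^{-1}r_\tau\rangle$.
\end{definition}
Note that $Y_\tau$ is odd. Expanding in an eigenbasis of $A$ shows that $x_W$ is even in $\tau$ and nondecreasing on $[0,1)$. The Cauchy--Schwarz inequality for $A\pm D$ gives $|\langle D,Z\rangle|^2\le\langle Z,\cA_\tau Z\rangle$, so $0\le x_W\le1$. For $x:(0,1)\to[0,1]$ define
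\begin{align}
\cF(x)=-\int_0^1\log\bigl(1-\tau^2x(\tau)\bigr)\frac{\dd\tau}{2\tau^2},\qquad
\cN(x)=\int_0^1\frac{1-x(\tau)}{1-\tau^2x(\tau)}\,\frac{\dd\tau}{1+\tau}.
\end{align}
For constant $x$, elementary integration gives
\begin{align}
\log2-\cF(x)=\cN(x)=h(p)\qquad\text{if } x=(1-2p)^2. \label{Eq:const}
\end{align}

\begin{lemma}\label{Lem:constraints}
Let $V$ arise from a faithful $W$ by finitely many doubling steps. Then $x_V\ge(I(W)/\log2)^2$ and $\cN(x_V)\ge H(W)$.
\end{lemma}
\begin{proof}
By~\eqref{Eq:Wa}, the operator $Y_\tau$ of $W^a$ is $(Y_\tau^0+Y_\tau^1)/\sqrt2$, so $x_{W^a}=x_W$. Restricting $Z$ in~\eqref{Eq:var} to $\cR^0\cR^1$ shows in the same way that $x_{W^b}\ge x_W$. Choosing $Z$ proportional to the sign of $D$ gives $x_W\ge(\tr|D|)^2$. With~\eqref{Eq:trace}, this proves the first claim.

For the second, let $\Pi_j^\pm$ be the spectral projection of $A\pm D$ for the eigenvalue $e_j$. The weights $c_{jk}=\tr\Pi_j^+\Pi_k^-$ are nonnegative and symmetric, and they define the classical channel of Nussbaum and Szko{\l}a~\cite{ns}. Put
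\begin{align}
n_W(\tau)=\sum_{j,k}c_{jk}\frac{e_je_k}{\lambda e_j+\bar\lambda e_k}.
\end{align}
We prove three inequalities, which together give the claim.

\emph{First, $H(W)\le\int_0^1n_W(\tau)\dd\tau/(1+\tau)$.} Let $s_{jk}=(e_j+e_k)/2$. The Golden--Thompson inequality gives $\tr e^{-tA}\le\sum c_{jk}e^{-ts_{jk}}$ for $t\ge0$. Since
\begin{align}
y\log y=\int_0^\infty\bigl(e^{-ty}-1+y-ye^{-t}\bigr)\frac{\dd t}{t^2},
\end{align}
we obtain $\Phi(A)\le\sum c_{jk}s_{jk}\log s_{jk}$, that is, $H(W)\le\sum c_{jk}s_{jk}h(e_j/2s_{jk})$. After symmetrizing $n_W$ in $j$ and $k$, Equation~\eqref{Eq:const} identifies this sum with the stated integral.

\emph{Second, $n_{W^a},n_{W^b}\ge n_W$.} Let $\bL,\bR$ denote left and right multiplication by $\rho$, and set $K_\rho=\bL\bR/(\lambda\bL+\bar\lambda\bR)$. Since $\gamma\rho\gamma=A-i\gamma D$,
\begin{align}
n_W=\langle\gamma,K_\rho\gamma\rangle=\min_Z\ \bar\lambda^{-1}\tr Z^*\rho Z+\lambda^{-1}\tr(\gamma-Z)\rho(\gamma-Z)^*. \label{Eq:parallel}
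\end{align}
By homogeneity, $K_{\rho^0\rho^1}\gamma^0=\rho^1K_{\rho^0}\gamma^0$. This operator is odd in copy $0$ and hence orthogonal to $\gamma^1$. The same holds with the copies exchanged, so the quadratic form of $K_{\rho^0\rho^1}$ takes the value $n_W$ at both $a$ and $b$. Thus $n_{W^b}=n_W$. Discarding $b$ restricts the minimum in~\eqref{Eq:parallel}, so $n_{W^a}\ge n_W$.

\emph{Third, $n_W\le(1-x)/(1-\tau^2x)$ with $x=x_W(\tau)$.} The same variational formula, written in $\cR$, reads
\begin{align}
\lambda\bar\lambda\,n_W=\min_Z\ \langle Z,(\cA_\tau+\cD_\tau)Z\rangle-2\bar\lambda\re\langle Z,A-D\rangle+\bar\lambda.
\end{align}
For $Z=s+tY_\tau$ with real $s,t$, the expression equals $s^2+t^2x+2st\tau x-2\bar\lambda(s-tx)+\bar\lambda$. Its minimum is $\lambda\bar\lambda(1-x)/(1-\tau^2x)$. \qed
\end{proof}

The next lemma is a central limit theorem for the entropies that is uniform in the dimension.

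\begin{lemma}\label{Lem:clt}
Every channel satisfies $\varrho(W)\le1$ and $\varrho(W^a)=\varrho(W)/\sqrt2$. If $\varrho(W_1),\varrho(W_2)\le\varrho$, then for every $t\in(0,1)$,
\begin{align}
\bigl|I(W_1\boxtimes W_2)-\cF(x_{W_1}x_{W_2})\bigr|\le\frac{8\varrho}{\sqrt{1-t}}+h\Bigl(\frac{1-t}2\Bigr). \label{Eq:clt}
\end{align}
The same bound holds for $|I(W_1)-\cF(x_{W_1})|$.
\end{lemma}
\begin{proof}
We have $\cA_\tau^{-1}A=1$ and $\tr r_\tau=0$. Hence $r_\tau$ is the part of $\cD_\tau Y_\tau$ orthogonal to $A$ in the inner product given by $\cA_\tau^{-1}$. Its squared norm is thus at most $\langle Y_\tau,\cA_\tau Y_\tau\rangle\le1$. Substituting $D=\cA_\tau Y_\tau$ gives
\begin{align}
r_\tau=\lambda^2AY_\tau^2-\bar\lambda^2Y_\tau^2A-\tau x_W(\tau)A. \label{Eq:res}
\end{align}
Since $Y_\tau^0$ and $Y_\tau^1$ anticommute, the residual of $W^a$ is $\frac12(r_\tau^0A^1+A^0r_\tau^1)$. The two terms are orthogonal because $\tr r_\tau=0$, so the squared norm is halved.

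For~\eqref{Eq:clt}, let $\omega_t=A_1\otimes A_2+tD_1\otimes D_2$ and $J(t)=\Phi(\omega_t)-\Phi(\omega_0)$. Now let $\bL$ be left multiplication by $\omega_t$ and $\bR$ right multiplication by $\omega_{-t}$, and put $\Omega=\lambda\bL+\bar\lambda\bR$. Write $x_i$, $Y_{i,\tau}$, $r_i$ for the quantities of $W_i$, and set $E=A_1\otimes D_2$ and $U=Y_{1,0}\otimes1$. Then $D_1\otimes D_2=\frac12(EU+UE)$. Conjugation by $P_1\otimes1$ shows that $\tr EU\log\omega_t=-\tr EU\log\omega_{-t}$. Therefore
\begin{align}
J'(t)=\tfrac12\langle E,(\log\bL-\log\bR)U\rangle=\frac14\int_{-1}^1\langle\Omega^{-1}E,(\bL-\bR)U\rangle\dd\tau. \label{Eq:deriv}
\end{align}
We approximate $\Omega^{-1}E$ by
\begin{align}
Z=\frac{1\otimes Y_{2,\tau}-t\tau x_2\,Y_{1,\tau}\otimes1}{\Delta},\qquad\Delta=1-t^2\tau^2x_1x_2\ge1-t.
\end{align}
The definition of the residual gives
\begin{align}
\Omega(Y_{1,\tau}\otimes1)=D_1\otimes A_2+t\tau x_1A_1\otimes D_2+t\,r_1\otimes D_2,
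\end{align}
and likewise for the second factor. Hence
\begin{align}
\Omega Z-E=\bigl(tD_1\otimes r_2-t^2\tau x_2\,r_1\otimes D_2\bigr)/\Delta. \label{Eq:err}
\end{align}
Next, $(\bL-\bR)U=[A_1,Y_{1,0}]\otimes A_2+t\{D_1,Y_{1,0}\}\otimes D_2$. From $\cA_\tau-\cA_0=\frac\tau2[A,\cdot\,]$ we get $\tau\langle Y_{1,\tau},[A_1,Y_{1,0}]\rangle=2x_1(0)-2x_1(\tau)$, and so
\begin{align}
\langle Z,(\bL-\bR)U\rangle=2tx_1x_2/\Delta.
\end{align}
Thus replacing $\Omega^{-1}E$ by $Z$ turns~\eqref{Eq:deriv} into the derivative of $\cF(t^2x_1x_2)$.

We bound the error in the norm $\|\cdot\|_*$ given by $\Omega^{-1}$. For any $T$, let $T^\pm=\tr_2[(1\otimes(A_2\pm D_2))T]$. These are unital completely positive maps of $T$. The Kadison--Schwarz inequality and $\omega_{\pm t}\ge(1-t)\omega_0$ give
\begin{align}
|\langle r_1\otimes D_2,T\rangle|^2=\bigl|\langle r_1,\tfrac12(T^+-T^-)\rangle\bigr|^2
\le\frac{\varrho^2}2\sum_\pm\langle T^\pm,\cA_\tau T^\pm\rangle\le\frac{\varrho^2\langle T,\Omega T\rangle}{1-t}.
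\end{align}
The same holds for $D_1\otimes r_2$, so~\eqref{Eq:err} yields $\|\Omega Z-E\|_*\le2\varrho(1-t)^{-3/2}$. Also
\begin{align}
\|(\bL-\bR)U\|_*^2\le\frac{2\langle U,(\bL+\bR)U\rangle}{1-|\tau|}=\frac{4x_1(0)}{1-|\tau|}\le\frac4{1-|\tau|}.
\end{align}
The error in~\eqref{Eq:deriv} is therefore at most $4\varrho(1-t)^{-3/2}$. Integrating gives
\begin{align}
|J(t)-\cF(t^2x_1x_2)|\le8\varrho/\sqrt{1-t}.
\end{align}
Both $J(1)-J(t)$ and $\cF(x_1x_2)-\cF(t^2x_1x_2)$ lie in $[0,h(\frac{1-t}2)]$. For the first, $\omega_t$ is a mixture of $\omega_{\pm1}$ with weights $\frac{1\pm t}2$. The second is largest for $x_1x_2=1$, where~\eqref{Eq:const} applies. This proves~\eqref{Eq:clt}. For the last claim, take for $W_2$ the perfect channel, which has profile $1$ and residual $0$. \qed
\end{proof}

For symmetric qubit channels $Y_\tau^2$ is a multiple of the identity, so $\varrho=0$ by~\eqref{Eq:res} and the lemma gives exact formulas. A BSC has a constant profile. Pure states with overlap $f<1$ have the profile $(1-f^2)/(1-f^2\tau^2)$.

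\section{Main results}

We first remove all operators from the problem. This step needs no assumption on the entropies.

\begin{theorem}[Reduction to profiles]\label{Thm:reduction}
For any two finite dimensional channels $W_1,W_2$ there is a random pair of nondecreasing functions $x_1,x_2:(0,1)\to[0,1]$, not necessarily independent, such that
\begin{align}
I(W_i)=\E\,\cF(x_i),\qquad I(W_1\boxtimes W_2)\le\E\,\cF(x_1x_2),
\end{align}
and almost surely
\begin{align}
x_i\ge\bigl(I(W_i)/\log2\bigr)^2,\qquad\cN(x_i)\ge H(W_i). \label{Eq:as}
\end{align}
\end{theorem}
\begin{proof}
Suppose first that the channels are faithful. Apply the same sequence of independent, uniformly random steps from $\{a,b\}$ to both. By Lemma~\ref{Lem:double}, the two capacities are bounded martingales and the capacity of the combined channel is a bounded submartingale. Stop at the first time that the last $n$ steps were all $a$, which is almost surely finite. The resulting channels have $\varrho\le2^{-n/2}$. By optional stopping and Lemma~\ref{Lem:clt}, their profiles satisfy the first two claims up to an error that vanishes as $n\to\infty$, uniformly in the channels. They satisfy~\eqref{Eq:as} by Lemma~\ref{Lem:constraints}.

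In general, apply this to the faithful channels $(A_i,(1-\frac1n)D_i)$. The nondecreasing functions with values in $[0,1]$ form a compact subset of $L^1(0,1)$, on which $\cF$, $\cN$ and multiplication are continuous. Any weak limit point of the laws as $n\to\infty$ has the required properties. \qed
\end{proof}

Since $x_1$ and $x_2$ are correlated, we cannot apply Jensen's inequality to one at a time, as in the classical proof. We use~\eqref{Eq:as} to control this correlation.

Substitute $z=\tau^{-2}-1\in(0,\infty)$ and $u=1-x$, which is nondecreasing in $z$. Put
\begin{align}
\dd\nu=\frac{\dd z}{4\sqrt{1+z}},\qquad\ell(u)=\log\Bigl(1+\frac uz\Bigr),\qquad u\oplus v=u+v-uv.
\end{align}
With $\zeta=2/(1+\tau)\in[1,2]$, we then have
\begin{align}
\log2-\cF(x)=\int\ell(u)\dd\nu,\qquad\cN(x)=\int\frac{\zeta u}{z+u}\dd\nu. \label{Eq:subst}
\end{align}
For constant $u=s$, both equal the concave function $\psi(s)$ given by $\psi(4p(1-p))=h(p)$. Its derivative is
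\begin{align}
\psi'(s)=\int\frac{\dd\nu}{z+s}=\frac{\artanh\sqrt{1-s}}{2\sqrt{1-s}}=\frac14\log\frac4s+O\Bigl(s\log\frac2s\Bigr). \label{Eq:psi}
\end{align}
Define $g(u,v)=\ell(u)+\ell(v)-\ell(u\oplus v)$, and $G(s,s')=\int g(s,s')\dd\nu$ for constants $s,s'$. The derivative of $g$ with respect to $\ell(u)$ is
\begin{align}
m(u,v)=\frac{v(1+z)}{z+u\oplus v}\in[0,1].
\end{align}
It is nonincreasing in $u$ and $z$ and nondecreasing in $v$. In particular, $g$ is concave in $\ell(u)$ and in $\ell(v)$ separately.

Let $\pi_s$ be the probability measure $\dd\nu/(\psi'(s)(z+s))$. The function $y\log(1+d/y)$ is nondecreasing in $y$ and in $d$. Hence $(z+s)(\ell(u)-\ell(s))$ is nondecreasing in $z$ whenever $u$ is. For bounded nonincreasing $f$, Chebyshev's inequality gives
\begin{align}
\int f\,(\ell(u)-\ell(s))\dd\nu\le\int f\dd\pi_s\int(\ell(u)-\ell(s))\dd\nu. \label{Eq:cheb}
\end{align}

Fix $0<H_1\le H_2\le\log2-\eta$, and define $k,k_2,\bar u,\bar v$ by
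\begin{align}
&\psi(k)=H_1,&&\bar u=1-(1-H_1/\log2)^2,\\
&\psi(k_2)=H_2,&&\bar v=1-(1-H_2/\log2)^2.
\end{align}
Concavity of $\psi$ and~\eqref{Eq:psi} give $k_2\le\bar v\le Ck_2\log(2/k_2)$, and likewise for $k$ and $\bar u$. Set $q=m(k_2,k)$ and $\mu=\int q\dd\pi_{k_2}$, and define
\begin{align}
\Gamma(u)=\sup_v\int\bigl(g(u,v)-\mu\,\ell(v)\bigr)\dd\nu,
\end{align}
where $v$ ranges over nondecreasing functions with values in $[0,\bar v]$.

For constants $s,s'$, the tangent to $g(s,\cdot)$ at $\ell(s')$ together with~\eqref{Eq:cheb} gives
\begin{align}
\int g(s,v)\dd\nu\le G(s,s')+\frac{\partial_2G(s,s')}{\psi'(s')}\Bigl(\int\ell(v)\dd\nu-\psi(s')\Bigr).
\end{align}
Thus $G(s,\cdot)$ is concave as a function of $\psi(s')$, with slope $\mu$ at $(k,k_2)$. Moreover,
\begin{align}
\Gamma(s)&\le\Gamma_0(s):=\max_{s'\in[0,1]}\bigl(G(s,s')-\mu\psi(s')\bigr),\\
\Gamma(k)&=\Gamma_0(k)=G(k,k_2)-\mu H_2. \label{Eq:Gk}
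\end{align}
From now on we abbreviate $L=\psi'(k)$, $\pi=\pi_k$, $\overline m=m(0,\bar v)$ and
\begin{align}
w=L(z+k)\bigl(\ell(u)-\ell(k)\bigr).
\end{align}
The function $w$ is nondecreasing, and $\int w\dd\pi=\int\ell(u)\dd\nu-H_1$.

\begin{lemma}\label{Lem:linear}
There is a function $\widetilde m(z)$ with $0\le\widetilde m\le\overline m$ such that every nondecreasing $u$ with values in $[0,1]$ satisfies
\begin{align}
\Gamma(u)-\Gamma(k)\le\int(\overline m\,w_+-\widetilde m\,w_-)\dd\pi.
\end{align}
We have $\widetilde m\ge1-2\sqrt{(z+k)/k_2}$. If $k\le\frac1{10}$, then also $\widetilde m\ge\frac1{10}$ for $z\le k/16$.
\end{lemma}
\begin{proof}
For fixed $z$, let $\hat g(s)=\max_{0\le v\le\bar v}(g(s,v)-q\ell(v))$. At $s=k$ the maximum is attained by $v=k_2$. By~\eqref{Eq:cheb}, $\int(q-\mu)(\ell(v)-\ell(k_2))\dd\nu\le0$ for nondecreasing $v$. Hence
\begin{align}
\Gamma(u)-\Gamma(k)\le\int(\hat g(u)-\hat g(k))\dd\nu.
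\end{align}
For $s\ge k$ we have $\hat g(s)-\hat g(k)\le\overline m\,(\ell(s)-\ell(k))$, since $m(s,v)\le\overline m$.

For $0<s\le k$, the maximizer $v_s$ solves $m(v_s,s)=q$ if that solution is positive, and is $0$ otherwise. It lies in $[0,k_2]$. The slope of $\hat g$ with respect to $\ell(s)$ is
\begin{align}
m(s,v_s)=\frac{qv_s}s=\frac{\bigl(1+z-q(1+z/s)\bigr)_+}{1-s}\ge1-q\,\frac{z+s}s. \label{Eq:slope}
\end{align}
This slope is nondecreasing in $s$, and $\hat g(0)=0$. Therefore $\hat g(k)-\hat g(s)\ge\widetilde m\,(\ell(k)-\ell(s))$, where $\widetilde m=\hat g(k)/\ell(k)$ is the average of the slope over $[0,k]$ with weight $\dd s/(z+s)$. This proves the first claim.

By~\eqref{Eq:slope} and $\min(1,y)\le\sqrt y$, we have $1-m(s,v_s)\le\sqrt{q(z+s)/s}$. Write $k/z=\sinh^2y$, so that $\ell(k)=2\log\cosh y\ge y\tanh y$. Then
\begin{align}
1-\widetilde m\le\frac{2y\sqrt q}{\ell(k)}\le2\sqrt{\frac{q(z+k)}k}\le2\sqrt{\frac{z+k}{k_2}}.
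\end{align}
Finally, let $k\le\frac1{10}$ and $z\le k/16$. Then $q\le(1+z)/(2-k)\le0.55$, so the slope is at least $0.175$ for $s\ge2z$. This range carries a fraction at least $1-\log3/\log17>0.6$ of the weight. \qed
\end{proof}

\begin{lemma}\label{Lem:support}
For every $\eta>0$ there is an $\epsilon>0$ with the following property. If $H_1\le\epsilon$, then there is a $\theta$, depending only on $H_1$ and $H_2$, such that
\begin{align}
\Gamma(u)-\Gamma(k)\le\theta\int w\dd\pi
\end{align}
for every nondecreasing $u$ with $0\le u\le\bar u$ and $\int\frac{\zeta u}{z+u}\dd\nu\ge H_1$.
\end{lemma}
\begin{proof}
As $H_1\to0$ we have $L\to\infty$. Below, $c,C>0$ depend only on $\eta$, and all $o$ and $O$ terms are uniform in $u$ and $H_2$. Since $u/(z+u)=1-e^{-\ell(u)}$ is concave in $\ell(u)$, the hypothesis implies
\begin{align}
\int\frac{z\zeta}{z+k}\,w\dd\pi\ge0. \label{Eq:NS}
\end{align}
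We also use repeatedly that $\bar v\le CLk_2$ and $\overline m\le\min(1,\bar v+\bar v/z)$.

\smallskip
\emph{Case 1: $\log(k_2/k)\ge L^{1/4}$.} Take $\theta=\int\overline m\dd\pi$, and let $\underline m=(1-2\sqrt{(z+k)/k_2})_+$. This is a nonincreasing lower bound on $\widetilde m$. For $z\ge\bar v$ we have $1-\overline m\ge(1-\bar v)/2\ge c$. Hence there is a $c_0\in(0,1)$, depending only on $\eta$, with
\begin{align}
1-\theta\ge\int_{\bar v}^\infty(1-\overline m)\dd\pi\ge\frac{c_0\log(2/\bar v)}L\ge\frac{c_0}{2L}. \label{Eq:c0}
\end{align}
Set $z_*=(c_0/4)^2k_2$ and $P_*=\pi([0,z_*])$, so that $P_*\ge cL^{-3/4}$. Direct integration gives
\begin{align}
\int_0^{z_*}(1-\underline m)\dd\pi\le\frac{c_0}{4L},\qquad\int_{z_*}^\infty\overline m\dd\pi=O\Bigl(\frac{\log L}L\Bigr)=o(P_*). \label{Eq:two}
\end{align}
This has three consequences.
\begin{enumerate}
\item[(i)] $\int_0^{z_*}(\underline m-\theta)\dd\pi\ge(1-\theta)P_*-c_0/(4L)\ge0$. If $P_*\ge\frac12$, this follows from~\eqref{Eq:c0}. Otherwise $\theta\le\frac12+o(1)$, and we use $LP_*\to\infty$.
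\item[(ii)] $0\le\theta-\int\underline m\dd\pi=o(P_*)$.
\item[(iii)] The $\pi$-average $\beta$ of $\overline m$ over $[z_*,\infty)$ satisfies $\theta-\beta\ge cP_*$. Indeed, $\pi([z_*,\infty))\le C\log(2/\bar v)/L$, so $\beta\le1-c$ by~\eqref{Eq:c0}. The average $\beta'$ over $[0,z_*]$ is $1-o(1)$ by~\eqref{Eq:two}, and $\theta-\beta=P_*(\beta'-\beta)$.
\end{enumerate}
Let $d=w_-(z_*)$, and split $w_-=w_1+w_2$ with $w_1=(w_--d)_+$ and $w_2=\min(w_-,d)$. Both are nonincreasing, and $w_1$ vanishes beyond $z_*$. By Lemma~\ref{Lem:linear}, it suffices to show that
\begin{align}
\int(\overline m-\theta)w_+\dd\pi-\int(\underline m-\theta)w_1\dd\pi-\int(\underline m-\theta)w_2\dd\pi\le0. \label{Eq:three}
\end{align}
The middle integral is nonnegative by (i) and Chebyshev's inequality on $[0,z_*]$. If $d=0$, then $w_2=0$ and the first integral is nonpositive, again by Chebyshev's inequality.

If $d>0$, then $w_+$ vanishes on $[0,z_*]$. By (ii), (iii) and Chebyshev's inequality, the left side of~\eqref{Eq:three} is at most
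\begin{align}
-cP_*\int w_+\dd\pi+o(P_*)\int w_2\dd\pi. \label{Eq:case1}
\end{align}
Now $\int w_2\dd\pi\ge dP_*$, while $\int\frac k{z+k}w_2\dd\pi\le d/(4L)$. Thus~\eqref{Eq:NS} and $1\le\zeta\le2$ give $2\int w_+\dd\pi\ge(1-o(1))\int w_2\dd\pi$. So~\eqref{Eq:case1} is nonpositive for large $L$.

\smallskip
\emph{Case 2: $\log(k_2/k)<L^{1/4}$.} Put $\kappa=\partial_1G(k,k_2)/L$ and take $\theta=\frac32\kappa$. We first study $\Gamma_0$. Let $k/L\le s\le\bar u$, and let $s'$ be within a factor $2$ of $sk_2/k$. Then~\eqref{Eq:psi} gives $\psi'(s')=(1+o(1))L$ and
\begin{align}
\partial_1G(s,s')&=\tfrac14\log(1+s'/s)+O(e^{-3L}),\\
\partial_2G(s,s')&=\tfrac14\log(1+s/s')+O(e^{-3L}).
\end{align}
In particular $c/L\le\kappa\le CL^{-3/4}$. The ratio $\partial_2G(s,s')/\psi'(s')$ is nonincreasing in $s'$ and equals $\mu$ at $(k,k_2)$. By these expansions, it passes through $\mu$ only at $s'=(1+o(1))sk_2/k$, which locates the maximizer in $\Gamma_0(s)$. Hence $\Gamma_0'(s)=(1+o(1))\kappa L$ almost everywhere on $[k/L,\bar u]$. Since $\Gamma_0$ is nondecreasing, we obtain for all $0\le s\le\bar u$ that
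\begin{align}
\Gamma(s)-\Gamma(k)\le\kappa\bigl(d+o(1)|d|\bigr),\qquad d:=L(s-k). \label{Eq:envelope}
\end{align}

Let $z_1=k_2L^3$, so that $\pi([0,z_1])=O(L^{-3/4})$ and $\overline m(z_1)=O(L^{-2})$. Choose $s=u(z_1)$, and set
\begin{align}
T=\int_{z_1}^\infty(\ell(u)-\ell(s))\dd\nu\ge0,\qquad N=\int_0^{z_1}w_-\dd\pi\ge0.
\end{align}
Since $s,k\le\bar u=o(z_1)$, we have $\int_{z_1}^\infty(\ell(s)-\ell(k))\dd\nu=(1+o(1))d$. Therefore
\begin{align}
\int w\dd\pi\ge d+T-N-o(1)|d|. \label{Eq:dH}
\end{align}
If $d<0$, then $w\le0$ on $[0,z_1]$, and~\eqref{Eq:NS} gives $2T\ge(1-o(1))|d|$.

We now combine two upper bounds. Replacing $u$ by $s$ can only increase $g$ on $[0,z_1]$, and it decreases the integral of $g$ over $[z_1,\infty)$ by at most $\overline m(z_1)T=o(\kappa)T$. With~\eqref{Eq:envelope},
\begin{align}
\Gamma(u)-\Gamma(k)\le\kappa\bigl(d+o(1)(|d|+T)\bigr). \label{Eq:first}
\end{align}
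For the second bound, note that $\int w_+\dd\pi\le|d|+T$ and $\int\overline m\dd\pi=O(L^{-3/4})$. Since $w_-$ is nonincreasing,
\begin{align}
\int_0^{k/16}w_-\dd\pi\ge\frac{\pi([0,k/16])}{\pi([0,z_1])}\,N\ge cL^{-1/4}N.
\end{align}
Lemma~\ref{Lem:linear} and Chebyshev's inequality thus give
\begin{align}
\Gamma(u)-\Gamma(k)\le CL^{-3/4}(|d|+T)-cL^{-1/4}N. \label{Eq:second}
\end{align}
Average~\eqref{Eq:first} and~\eqref{Eq:second} with weights $1-L^{-1/3}$ and $L^{-1/3}$. Because $L^{-13/12}=o(\kappa)$ and $\kappa=o(L^{-7/12})$, this gives for large $L$
\begin{align}
\Gamma(u)-\Gamma(k)\le\kappa\bigl(d-2N+o(1)(|d|+T)\bigr).
\end{align}
Together with~\eqref{Eq:dH},
\begin{align}
\theta\int w\dd\pi-\Gamma(u)+\Gamma(k)\ge\frac\kappa2\bigl(d+3T+N-o(1)(|d|+T)\bigr).
\end{align}
For large $L$ the right side is nonnegative. This is clear if $d\ge0$, and it follows from $2T\ge(1-o(1))|d|$ if $d<0$. \qed
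\end{proof}

We can now prove the optimal bound.

\begin{theorem}[Mrs.\ Gerber's Lemma near polarization]\label{Thm:main}
For every $\eta>0$ there is an $\epsilon>0$ such that the following holds. Let $X_1B_1$ and $X_2B_2$ be independent classical-quantum states, with binary $X_i$ of any distribution and $B_i$ of any finite dimension.
\begin{enumerate}
\item If $H_1\le\epsilon$ and $H_2\le\log2-\eta$, then~\eqref{Eq:BSC} holds. BSCs attain equality.
\item If $H_1\ge\log2-\epsilon$ and $H_2\ge\eta$, then~\eqref{Eq:PSC} holds. Pure state channels attain equality.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $\epsilon\le\eta\le\frac12\log2$. In the first part we may then assume $H_1\le H_2$, by exchanging the channels if necessary. The case $H_1=0$ follows from $H(W_1\boxtimes W_2)\ge H_2$, so let $H_1>0$.

Take $x_1,x_2$ from Theorem~\ref{Thm:reduction}, and put $u=1-x_1$ and $v=1-x_2$. Then $1-x_1x_2=u\oplus v$. By~\eqref{Eq:as} and~\eqref{Eq:subst}, almost surely $v\le\bar v$ and $u$ satisfies the hypotheses of Lemma~\ref{Lem:support}. Moreover $\E\int w\dd\pi=0$ and $\E\int\ell(v)\dd\nu=H_2$. Using Lemma~\ref{Lem:support} and~\eqref{Eq:Gk},
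\begin{align}
H_1+H_2-H(W_1\boxtimes W_2)&\le\E\int g(u,v)\dd\nu\\
&\le\E\,\Gamma(u)+\mu H_2\le\Gamma(k)+\mu H_2=G(k,k_2).
\end{align}
Since $G(k,k_2)=H_1+H_2-h(p_1\ast p_2)$, this is~\eqref{Eq:BSC}. The second part follows by applying the first to the dual channels and using~\eqref{Eq:dual}. \qed
\end{proof}

Taking $W_1=W_2$ gives the smallest possible entropy gain in one step of the polar transform, at both ends of the entropy range.

\begin{corollary}
There is an absolute constant $\epsilon_0>0$ such that every finite dimensional channel $W$ with $h(p):=\min\{H(W),I(W)\}\le\epsilon_0$ satisfies
\begin{align}
H(W\boxtimes W)-H(W)\ge h(p\ast p)-h(p).
\end{align}
Equality holds for the BSC if $H(W)\le\epsilon_0$, and for the pure state channel if $I(W)\le\epsilon_0$.
\end{corollary}

\subsection{Arbitrary block length}

We return to the comparison of channels. Among symmetric quantum output channels of the same, sufficiently high capacity, the BSC has the worst guarantee at every block length. This remains true if the input is correlated with a quantum system.

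\begin{corollary}
For every $\eta>0$ there is an $\epsilon>0$ such that the following holds. Let $W$ be a symmetric finite dimensional channel with $H(W)=h(p)\le\epsilon$. Let $X^n$ be a random binary word with finite dimensional quantum side information $R$, and suppose $H(X^n|R)=n\,h(q)\le n(\log2-\eta)$. Then the output $B^n$ of $n$ uses of $W$ satisfies
\begin{align}
I(X^n:B^n|R)\ge n\bigl(h(p\ast q)-h(p)\bigr).
\end{align}
Equality holds for the BSC with independent $\mathrm{Ber}(q)$ inputs and trivial $R$.
\end{corollary}
\begin{proof}
We may assume $0<p,q\le\frac12$. Let $W_j$ be the channel associated with the bit $X_j$ and the side information $RX^{j-1}$. The entropies $s_j=H(W_j)$ average to $h(q)$. By the chain rule and the symmetry of $W$,
\begin{align}
I(X^n:B^n|R)\ge\sum_jI(X_j:B_j|RX^{j-1})=\sum_j\bigl(H(W\boxtimes W_j)-h(p)\bigr). \label{Eq:chain}
\end{align}
The function $e_p(s)=h(p\ast h^{-1}(s))-s$ is convex~\cite{wz}. Let $\Lambda$ be its tangent at $h(q)$.

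We claim that there is an $\eta'\in(0,\eta)$, depending only on $\eta$, such that $\Lambda\le0$ on $[\log2-\eta',\log2]$ for all small $p$. By convexity, it suffices to consider the tangent at $\log2-\eta$. As $p\to0$, the function $e_p/p$ and its derivative converge on $(0,\log 2)$ to those of $(1-2y)\log\frac{1-y}y$, where $y=h^{-1}(s)$. This limit is strictly convex in $s$ and vanishes at $\log2$. Its tangent is therefore negative near $\log2$, which proves the claim.

Choose $\epsilon$ according to Theorem~\ref{Thm:main} for $\eta'$, and small enough for the claim. Then $H(W\boxtimes W_j)-s_j\ge\Lambda(s_j)$ for every $j$. For $s_j\le\log2-\eta'$ this follows from the theorem, and otherwise the left side is nonnegative. Summing over $j$ and inserting in~\eqref{Eq:chain} gives the result. \qed
\end{proof}

\section{Conclusions}

We have determined the optimal lower bound on information combining with quantum side information near every boundary point of the entropy square, other than the two corners on the line $H_1+H_2=\log2$. Theorem~\ref{Thm:reduction} applies on the whole square, and sharper scalar estimates may enlarge the region.

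The center of the square needs an additional idea. Let $x_1=x_2$ equal $\frac12$ or $1/(2-\tau^2)$, each with probability $\frac12$. This law satisfies all constraints of Theorem~\ref{Thm:reduction} for $H_1=H_2=\frac12\log2$. It gives $\E\,\cF(x_1x_2)\approx0.2896$ bits, while the conjectured maximum is about $0.2865$ bits. This is not a counterexample to the conjecture. It shows that a proof there must use more about the doubling process, or about the gap in Lemma~\ref{Lem:double}. It would also be interesting to find a doubling inequality for the R\'enyi conjectures of~\cite{hgt}, which could bring the orders of~\cite{hirche25} into the quantum setting.

\end{document}
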